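# MINIMAX ESTIMATION OF HETEROSCEDASTICITY UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

Let $Y_i=g(t_i)+\varepsilon_i$ be observed on a fixed quasi-uniform design, where the mean $g$ and the variance function $\sigma^2$ have known Hölder exponents $\alpha\in(0,1]$ and $\beta>0$. We assume only that any $q$ of the errors are independent, for a fixed $q\ge2$, and that their moments of order $4\lfloor q/2\rfloor$ are bounded. We determine the pointwise and the uniform minimax rates for $\sigma^2$, with lower bounds that hold for normally distributed errors. For $q=2,3$, kernel smoothers of squared differences of fixed order can be inconsistent, and the pointwise minimax squared error has order $n^{-4\alpha/(2\alpha+1)}+n^{-2\beta/(2\beta+1)}$. This is the rate that Hall and Carroll claimed for independent errors, where it is known not to be minimax. For uniform loss and every $q$ there is a regime with no counterpart under independence, and the smoothness of $g$ needed to attain the known-mean rate oscillates with $q$ modulo 4.

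*AMS 2020 subject classifications.* Primary 62G08; secondary 62C20.

*Key words and phrases.* Variance function, difference estimators, pairwise independence, $q$-wise independence, minimax lower bounds, uniform convergence.

## 1. Introduction

In the fixed design model

$$Y_i=g(t_i)+\varepsilon_i,\qquad E\varepsilon_i=0,\quad E\varepsilon_i^2=\sigma^2(t_i),\qquad 1\le i\le n, \tag{1.1}$$

let $g$ and $\sigma^2$ be unknown functions on $[0,1]$ with Hölder exponents $\alpha\le1$ and $\beta$. Müller and Stadtmüller (1987) estimated $\sigma^2$ by kernel smoothing of squared differences, each formed from a fixed number of neighboring observations. Their Theorem 3.1 gives the uniform rate $(\log n/n)^{\beta/(2\beta+1)}$ in the interior when $\alpha\ge\frac14$, $\beta\ge\frac12$, and the errors are independent with enough moments.

We ask how far the independence assumption can be weakened, for their estimator or for any other. The errors are called *$q$-wise independent* if any $q$ of them are mutually independent. For the mean squared error of a linear estimator of $g$, pairwise independence is as good as independence. This is not so for the variance. We construct $q$-wise independent standard normal errors which, with appreciable probability, imitate the sum of a Hölder function and independent errors of smaller variance.

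Under a moment bound, this construction gives the exact minimax rates for every fixed $q\ge2$. The pointwise rate is that of independent errors once $q\ge4$, and can be slower for $q=2,3$ (Theorem 3.1). The uniform rate is governed by the largest of three exponents (Theorem 3.2). One reflects the noise and one the roughness of $g$. The third arises from their interaction, and in its range our estimator uses initial estimates based on a number of neighbors that grows as a power of $n$. On an equidistant design, the estimator of Müller and Stadtmüller can be inconsistent when $q\le3$. When $q\ge4$ and $\alpha\ge\frac14$, it misses the uniform minimax rate by a power of $n$ for every deterministic bandwidth sequence (Theorem 4.1).

For independent errors, Hall and Carroll (1989) stated that the pointwise minimax squared error has order

$$n^{-4\alpha/(2\alpha+1)}+n^{-2\beta/(2\beta+1)}. \tag{1.2}$$

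Wang, Brown, Cai and Levine (2008), whose work is the closest to ours, found an error in the lower bound and proved that the true order is

$$n^{-4\alpha}+n^{-2\beta/(2\beta+1)}; \tag{1.3}$$

see also Brown and Levine (2007). By Theorem 3.1, both are minimax rates: (1.2) for $q=2,3$ and (1.3) for $q\ge4$. Later work has treated testing [Kotekal and Kundu (2023)] and random designs [Shen, Gao, Witten and Han (2020), Aronow and Lopatto (2026)], with independent observations. We know of no earlier minimax theory for variance functions under limited independence.

Several tools are borrowed. Moment bounds under $q$-wise independence are standard [Schmidt, Siegel and Srinivasan (1995)]. Bounded priors for $g$ with normal moments come from Wang, Brown, Cai and Levine (2008). The correction of a law on the discrete cube to a $q$-wise uniform one, by duality and hypercontractivity, is due to O'Donnell and Zhao (2018), following Alon et al. (2007). We combine it with a transfer to exactly normal errors, and with a cancellation argument (Lemma 5.3) that makes it sharp for our problem when $q\equiv2,3\pmod4$.

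Section 2 introduces the initial estimates. Section 3 smooths them and contains the minimax theorems. Section 4 draws the consequences for the smoothness condition and the estimator of Müller and Stadtmüller. The constructions behind the lower bounds are collected in Section 5.

## 2. Initial variance estimates from cells

Fix an integer $q\ge2$, $\alpha\in(0,1]$ and $\beta>0$, and put

$$r=\lfloor q/2\rfloor,\qquad \ell=\lfloor q/4\rfloor,\qquad A=\frac1{2\alpha},\qquad B=\frac1\beta .$$

Thus $r-2\ell$ is 0 for even $r$ and 1 for odd $r$. Fix also $L>0$, $D\ge1$ and $M\ge(4r-1)!!$. The design satisfies

$$t_1=0,\qquad t_n=1,\qquad (Dn)^{-1}\le t_{i+1}-t_i\le D/n. \tag{2.1}$$

This covers the regular designs of Müller and Stadtmüller (1987).

**ASSUMPTION Q.** The errors in (1.1) are $q$-wise independent and $E\varepsilon_i^{4r}\le M$. The mean satisfies $|g(s)-g(t)|\le L|s-t|^\alpha$. The function $\sigma^2$ takes values in $[0,M]$, and its derivative of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

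Let $\mathcal P_q$ be the class of all such models at sample size $n$. Let $\mathcal N_q$ be the subclass in which each $\varepsilon_i$ is normal. The letters $c,C$ denote positive constants that may depend on the fixed parameters, but not on $n$ or on the member of $\mathcal P_q$. Throughout, $n$ is sufficiently large.

A *cell* is an interval, which we identify with the set of indices of its design points. Let $\Gamma_1,\dots,\Gamma_k$ be disjoint cells of sizes $m_j\ge2$. Our initial estimates are the sample variances

$$V_j=\frac1{m_j-1}\sum_{i\in\Gamma_j}(Y_i-\bar Y_j)^2,$$

where a bar denotes the average over a cell. With $g_i=g(t_i)$, uncorrelatedness gives

$$EV_j=\frac1{m_j}\sum_{i\in\Gamma_j}\sigma^2(t_i)+\frac1{m_j-1}\sum_{i\in\Gamma_j}(g_i-\bar g_j)^2. \tag{2.2}$$

**LEMMA 2.1.** *Let Assumption* Q *hold. Suppose that $2\le m\le m_j\le4D^2m$ and $|w_j|\le C/k$ for all $j$, and put $N=km$. Then, for all $x>0$,*

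$$P\Big(\Big|\sum_jw_j(V_j-EV_j)\Big|>x\Big)\le C\,\Pi(N,m,x),$$

*where*

$$\Pi(N,m,x)=(Nx^2)^{-r}+(Nmx^2)^{-\ell}(1+mx)^{2\ell-r}. \tag{2.3}$$

PROOF. Put $c_j=w_j/(m_j-1)=O(1/N)$ and $Z_j=m_j^{-1/2}\sum_{i\in\Gamma_j}\varepsilon_i$. The sum equals $T-Q$, where

$$T=\sum_jc_j\sum_{i\in\Gamma_j}\{\varepsilon_i^2-\sigma^2(t_i)+2(g_i-\bar g_j)\varepsilon_i\},\qquad Q=\sum_jc_j(Z_j^2-EZ_j^2).$$

Each term in the expansion of $T^{2r}$ involves at most $q$ errors. Hence $ET^{2r}$ may be computed as if the errors were independent, and the Marcinkiewicz–Zygmund inequality gives $ET^{2r}\le CN^{-r}$. Thus $P(|T|>x/2)\le C(Nx^2)^{-r}$.

Let $W=k+\sum_jZ_j^2$. The nonnegative polynomial $Q^{2\ell}W^{r-2\ell}$ has degree at most $2r$ in the errors, so its mean may also be computed under independence. In that case the same inequality gives $\|Z_j\|_{4r}\le C$, and then $\|Q\|_{2r}\le C\sqrt k/N$ and $\|W\|_{2r}\le Ck$. By Hölder's inequality,

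$$E\big(Q^{2\ell}W^{r-2\ell}\big)\le C(Nm)^{-\ell}k^{r-2\ell}.$$

Since $W\ge k$ and $|Q|\le CW/N$, the event $|Q|>x/2$ implies $W\ge ck(1+mx)$. Markov's inequality now yields the second term of (2.3). □

## 3. Smoothing of the initial estimates and minimax rates

We first define an estimator aimed at a given accuracy $x\in(0,1]$. Let $k_0=16\lceil\beta\rceil^2$. Divide $[0,1]$ into $\lceil x^{-B}\rceil$ *windows* of equal length $b$. Divide each window into $k=k_0\lceil x^{B-A}\rceil$ cells of equal length $h$. Then

$$x^B/2\le b\le x^B,\qquad x^{\max(A,B)}/(4k_0)\le h\le x^{\max(A,B)}.$$

Call $x$ *admissible* if $nx^{\max(A,B)}\ge16Dk_0$. In that case every cell contains between $nh/(2D)\ge2$ and $2Dnh$ design points.

On each window, let $\hat\sigma_x^2$ be the polynomial $f$ of degree less than $\beta$ that minimizes $\sum_j(V_j-\bar f_j)^2$. Here $\bar f_j$ is the average of $f(t_i)$ over the $j$th cell. Write $\Pi_n(x)=\Pi(nx^B,nx^A,x)$.

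**LEMMA 3.1.** *There is a constant $C_1\ge M$ such that, under Assumption* Q, *for every admissible $x$ and every window $J$,*

$$P\Big(\sup_J|\hat\sigma_x^2-\sigma^2|>C_1x\Big)\le C\,\Pi_n(x).$$

PROOF. Let $f\ne0$ have degree less than $\beta$. By Markov's inequality for derivatives of polynomials, $f$ has constant sign and $|f|\ge\frac12\sup_J|f|$ on a subinterval of length $b/(4\lceil\beta\rceil^2)$. This subinterval contains at least $k/(8\lceil\beta\rceil^2)$ whole cells. Therefore $k^{-1}\sum_j\bar f_j^2\ge c\sup_J f^2$.

It follows that a basis $(e_a)$ that is orthonormal for this quadratic form is uniformly bounded on $J$. We have

$$\hat\sigma_x^2(t)=\sum_ae_a(t)\,\frac1k\sum_j\bar e_{a,j}V_j .$$

The fit reproduces polynomials from their cell averages. By Taylor's formula and (2.2), its bias is at most $C(b^\beta+h^{2\alpha})\le Cx$.

Now apply Lemma 2.1 to each coefficient. Here $N\asymp nx^B$. If $A\ge B$, then $m\asymp nx^A$, as required. If $A<B$, then $m\asymp N$, and the second term of (2.3) is $O((Nx)^{-r})$, which is absorbed by the first. □

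We combine these estimators by intersecting confidence intervals, as in Goldenshluger and Nemirovski (1997) and Devroye, Lerasle, Lugosi and Oliveira (2016). For the admissible values $x_j=2^{-j}$, $j\ge0$, let $\Delta_j(t)$ be the closed interval with center $\hat\sigma^2_{x_j}(t)$ and radius $C_1x_j$. Define $\hat\sigma^2(t)$ as the midpoint of the last nonempty set in the sequence

$$[0,M],\qquad[0,M]\cap\Delta_0(t),\qquad[0,M]\cap\Delta_0(t)\cap\Delta_1(t),\qquad\dots \tag{3.1}$$

In the following theorems the design satisfies (2.1), and the infima extend over all estimators $\tilde\sigma^2$.

**THEOREM 3.1.** *Let $\rho_n$ be given by* (1.2) *if $q\in\{2,3\}$ and by* (1.3) *if $q\ge4$. For each $t_0\in(0,1)$,*

$$c\rho_n\le\inf_{\tilde\sigma^2}\sup_{\mathcal N_q}E\big(\tilde\sigma^2(t_0)-\sigma^2(t_0)\big)^2\le\sup_{\mathcal P_q}E\big(\hat\sigma^2(t_0)-\sigma^2(t_0)\big)^2\le C\rho_n .$$

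For the uniform rate, put

$$\kappa_1=2+B+\frac Br,\qquad\kappa'=1+\frac{A+B}2+\frac B{2\ell},\qquad\kappa''=1+\frac{A+B}2+\frac{A+B}{2r},$$

with $\kappa'=\infty$ if $\ell=0$. Define

$$\kappa_2=\begin{cases}\kappa',&q\equiv0,1\pmod4,\\ \min(\kappa',\kappa''),&q\equiv2,3\pmod4,\end{cases}\qquad\quad\kappa=\max(\kappa_1,\kappa_2,A). \tag{3.2}$$

**THEOREM 3.2.** *For all $z>0$,*

$$\sup_{\mathcal P_q}P\Big(\sup_{[0,1]}|\hat\sigma^2-\sigma^2|>zn^{-1/\kappa}\Big)\le Cz^{-\kappa}. \tag{3.3}$$

*For every fixed interval $I\subset[0,1]$ of positive length,*

$$\inf_{\tilde\sigma^2}\sup_{\mathcal N_q}P\Big(\sup_I|\tilde\sigma^2-\sigma^2|\ge cn^{-1/\kappa}\Big)\ge c. \tag{3.4}$$

*In particular, the minimax risk under uniform loss has order $n^{-1/\kappa}$ over both $\mathcal P_q$ and $\mathcal N_q$.*

REMARKS. (i) For $q=2,3$ the uniform rate is $n^{-\beta/(2\beta+2)}+n^{-2\alpha\beta/(2\alpha\beta+2\alpha+\beta)}$.

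(ii) For $q=2,3$ the upper bounds need only that the $\varepsilon_i$ are uncorrelated and that the $\varepsilon_i^2$ are uncorrelated. To see this, treat the linear and quadratic parts of $T$ separately in Lemma 2.1. Hence (1.2) is also the minimax rate when these two conditions replace pairwise independence.

(iii) The case $q\ge4$ of Theorem 3.1 is essentially contained in Wang, Brown, Cai and Levine (2008). We include it to locate the transition.

(iv) The estimator uses $\alpha,\beta,L,M,D$, but not $q$. The least favorable error laws depend on $n$ and are not required to be stationary. We do not consider almost sure rates.

PROOF OF THEOREMS 3.1 AND 3.2. Put $\kappa_0=\max(2+B,1+A)$ for $q\le3$ and $\kappa_0=\max(2+B,A)$ for $q\ge4$. Then $\rho_n\asymp n^{-2/\kappa_0}$. With $N=nx^B$ and $m=nx^A$, direct calculation gives

$$\begin{aligned}x^{-B}(Nx^2)^{-r}&=(nx^{\kappa_1})^{-r},\\ x^{-B}(Nmx^2)^{-\ell}&=(nx^{\kappa'})^{-2\ell}&&\text{if }\ell\ge1,\\ x^{-B}(Nmx^2)^{-\ell}(mx)^{-1}&=(nx^{\kappa''})^{-r}&&\text{if $r$ is odd.}\end{aligned} \tag{3.5}$$

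We shall also use $(1+mx)^{-1}\asymp\min\{1,(mx)^{-1}\}$.

*Upper bounds.* By (3.5), $x^{-B}\Pi_n(x)\le C/(nx^\kappa)$ whenever $x\le1$ and $nx^\kappa\ge1$. If $\Delta_0(t),\dots,\Delta_j(t)$ all contain $\sigma^2(t)$, then $|\hat\sigma^2(t)-\sigma^2(t)|\le2C_1x_j$. Summing Lemma 3.1 over the windows and over $x_0,\dots,x_j$, we obtain

$$P\Big(\sup_{[0,1]}|\hat\sigma^2-\sigma^2|>2C_1x_j\Big)\le\frac C{nx_j^\kappa}\qquad\text{if }nx_j^\kappa\ge16Dk_0 .$$

The stated condition implies admissibility, because $\kappa\ge\max(A,B)$. For smaller $x_j$ the bound is trivial after enlarging $C$. Since the error never exceeds $M\le C_1$, (3.3) follows.

Likewise, $\Pi_n(x)\le C/(nx^{\kappa_0})$ whenever $x\le1$ and $nx^{\kappa_0}\ge1$. Indeed, the second term of $\Pi_n(x)$ is at most $(nx^{1+A})^{-1}$ if $q\le3$, and at most $(nx^{2+B}\cdot nx^A)^{-\ell}$ if $q\ge4$. The point $t_0$ lies in one window at each level. Hence the same argument gives

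$$P\big(|\hat\sigma^2(t_0)-\sigma^2(t_0)|>zn^{-1/\kappa_0}\big)\le Cz^{-\kappa_0}.$$

As $\kappa_0>2$, integration gives the upper bound of Theorem 3.1.

*Lower bounds.* We apply Theorem 5.1 with $\vartheta=\kappa$, so that $x=c_0n^{-1/\kappa}$. Choose $R\asymp x^{-B}$ disjoint intervals $J_1,\dots,J_R\subset I$ of the length required there. For each $J_j$, that theorem provides laws $\mu_j\ge p\tilde\nu_j$ and $\nu_j$ for the observations in $J_j$.

Let $P_0$ make the observations in $J_j$ have law $\mu_j$, independently for different $j$, with independent $N(0,1)$ observations elsewhere. This is a member of $\mathcal N_q$ with $g=0$ and $\sigma^2=1$. Define $P_j$ and $\tilde P_j$ by replacing the single factor $\mu_j$ with $\nu_j$ and $\tilde\nu_j$, respectively. Then $P_j$ is a mixture of members of $\mathcal N_q$ whose variance at the midpoint of $J_j$ is $1-x$. Moreover, $\max_j\|P_j-\tilde P_j\|_{\rm TV}\to0$.

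Under $P_0$, the ratios $\Lambda_j=d\tilde\nu_j/d\mu_j$ are independent, have mean 1 and are bounded by $1/p$. Their average therefore has second moment at most $1+1/(Rp)$.

Let $F=\{\sup_I|\tilde\sigma^2-1|\ge x/2\}$. If $P_j(F^c)\ge\frac14$ for some $j$, then under some member of $\mathcal N_q$ the error is at least $x/2$ with probability at least $\frac14$. Otherwise $R^{-1}\sum_j\tilde P_j(F)\ge\frac12$, and the Cauchy–Schwarz inequality gives

$$P_0(F)\ge\frac1{4\{1+1/(Rp)\}}.$$

It remains to check that $Rp\ge c$.

- If $\kappa=\kappa_1$, this follows from Theorem 5.1(a) and the first line of (3.5).
- If $\kappa=A$, it follows from Theorem 5.1(b).
- Otherwise $\kappa=\kappa_2>\max(\kappa_1,A)$. Then $A>B$, since $A\le B$ would give $\kappa_2\le1+B+B/r<\kappa_1$. So Theorem 5.1(c) applies. Also $Nmx^2\to\infty$, because $2\kappa_2>2+A+B$. Hence $p$ has the order of the second term of $\Pi_n(x)$. The last two lines of (3.5) and the definition of $\kappa_2$ give $x^{-B}p\ge c$. When $\ell=0$, the second line is replaced by $x^{-B}\ge1$.

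This proves (3.4).

For Theorem 3.1, repeat the argument with $\vartheta=\kappa_0$, $R=1$, the interval $J_1$ centered at $t_0$, and $F=\{|\tilde\sigma^2(t_0)-1|\ge x/2\}$. We need $p\ge c$. If $\kappa_0=2+B$, then $Nx^2\asymp1$ and part (a) applies. If $\kappa_0=A$, part (b) applies. In the remaining case $q\le3$ and $\kappa_0=1+A>2+B$. Then $\ell=0$ and $mx\asymp1$, and part (c) applies. □

## 4. Consequences for local variance estimation

### 4.1. The smoothness required of the mean

**COROLLARY 4.1.** *Under Assumption* Q *with $g$ known, the uniform minimax rate is $n^{-1/\kappa_1}$. The same rate holds with $g$ unknown if and only if*

$$\frac1{2\alpha}\le2+\frac1\beta-\begin{cases}0,&q\equiv0,1\pmod4,\\[2pt] \min\Big\{\dfrac2{\beta r(r-1)},\dfrac2{r+1}\Big\},&q\equiv2,3\pmod4,\end{cases} \tag{4.1}$$

*where the minimum equals* 1 *if $r=1$.*

PROOF. Inequality (4.1) is a rearrangement of $\kappa_2\le\kappa_1$, and it implies $A\le\kappa_1$. It holds for $\alpha=1$, which gives the upper bound for known $g$ after subtracting $g$ from the data. The lower bound in the case $\kappa=\kappa_1$ used only $g=0$. □

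For $q\equiv0,1\pmod4$, condition (4.1) reads $\alpha\ge\beta/(4\beta+2)$, which is also the threshold in (1.3). For all other $q$ it is strictly stronger. The condition $\alpha\ge\frac14$ of Müller and Stadtmüller suffices for every $\beta$ exactly when $q\ge4$.

Since $\kappa_2>(\kappa_1+A)/2$, the exponent $\kappa_2$ is the strict maximum in (3.2) whenever $A$ is close to $\kappa_1$. The interaction regime therefore occurs for every $q$ and $\beta$. For example, $\alpha=\frac17$ and $\beta=1$ give the following values, where the cell size is that at accuracy $x\asymp n^{-1/\kappa}$.

| Independence | Uniform minimax rate | Order of the cell size |
|---|---|---|
| $q=2,3$ | $n^{-2/11}$ | $n^{4/11}$ |
| $4\le q\le7$ | $n^{-4/15}$ | $n^{1/15}$ |
| $q\ge8$ | $n^{-2/7}$ | $1$ |

### 4.2. Differences of fixed order

Let the design be equidistant. Fix finitely many weights with $\sum\omega_j=0$ and $\sum\omega_j^2=1$, and a Lipschitz kernel $K$ with support $[-1,1]$ and integral 1. At interior points, the estimator of Müller and Stadtmüller is

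$$\check\sigma^2(t)=\sum_iW_i(t)\Big(\sum_j\omega_jY_{i+j}\Big)^2,\qquad W_i(t)=\frac1b\int_{(t_{i-1}+t_i)/2}^{(t_i+t_{i+1})/2}K\Big(\frac{t-u}b\Big)du .$$

The bandwidths are deterministic, with $b\to0$ and $nb\to\infty$.

**THEOREM 4.1.** *Let $g=0$, and let the weights, kernel and bandwidths be as above.*

(i) *There are a* 3-*wise independent sequence of $N(0,1)$ errors and a constant $c_*>0$ such that $|\check\sigma^2(t)-1|\to c_*$ in probability for every $t\in(0,1)$.*

(ii) *If $q\ge4$, then for every compact interval $I\subset(0,1)$ of positive length,*

$$\sup_{\mathcal N_q,\ g=0}P\Big(\sup_I|\check\sigma^2-\sigma^2|\ge cn^{-1/(2+B+B/\ell)}\Big)\ge c .$$

REMARK. For $q\ge4$ and $\alpha\ge\frac14$, the minimax rate is $n^{-1/(2+B+B/r)}$, with $r\ge2\ell$. To reach that rate, $\check\sigma^2$ needs independence of order at least $4r$, whereas order $2r$ suffices for $\hat\sigma^2$.

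PROOF. The numbers $a_d=\sum_j\omega_j\omega_{j+d}$, $d\ge1$, sum to $-\frac12$. Fix $d$ with $a_d\ne0$. Cut the indices into runs of length $2d$, and match each $i$ in the first half of a run with $i+d$. Following the classical use of products of signs [compare Janson (1988)], put

$$\varepsilon_i=Z_i,\qquad\varepsilon_{i+d}=S_i\operatorname{sign}(Z_i)|Z_{i+d}|$$

for each matched pair. Here the $Z_i$ are independent $N(0,1)$, and the signs $(S_i)$ are independent of $(Z_i)$.

The conditional law of any $q$ errors given $(S_i)$ involves only the signs of the complete pairs among them, and there are at most $r$ such pairs. Hence the errors are $q$-wise independent $N(0,1)$ whenever the $S_i$ are $r$-wise independent fair signs.

Suppose instead that the signs entering $\check\sigma^2(t)$ are independent with common mean $x\in[-1,1]$. Matched errors then have covariance $2x/\pi$, and all other pairs are uncorrelated. The mean of the squared difference is periodic in $i$ with period $2d$ and average $1+2a_dx/\pi$. The sum of the $W_i(t)$ over each residue class tends to $1/(2d)$. Since the squared differences have a bounded range of dependence,

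$$E\check\sigma^2(t)=1+\{2a_d/\pi+o(1)\}x,\qquad\operatorname{Var}\check\sigma^2(t)=O(1/(nb)), \tag{4.2}$$

uniformly on compact subsets of $(0,1)$.

(i) Take all $S_i$ equal to a single fair sign, and apply (4.2) conditionally on it. This gives $c_*=2|a_d|/\pi$.

(ii) Let $y=n^{-1/(2+B+B/\ell)}$. Suppose first that $b\le y^B$, and put $x=\min\{1,(nb^{1+1/\ell})^{-1/2}\}\ge y$. Choose $R\asymp1/b$ points of $I$ at distances at least $3b$. They involve disjoint groups of $O(nb)$ signs.

Apply (5.1) below with $r$ in place of $q$. It gives each group an $r$-wise uniform law that dominates $p$ times the law of independent signs with mean $x$, where

$$p\ge c(1+nbx^2)^{-\ell}\ge cb .$$

Let the groups be independent. Since $nbx^2\to\infty$, (4.2) shows that at each chosen point the error exceeds $|a_d|x/\pi$ with probability at least $p/2$. These events are independent and $Rp\ge c$, so the claim follows.

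If $b>y^B$, take independent normal errors and $\sigma^2(t)=1-cb^\beta\phi((t-t_0)/b)$, with $t_0\in I$. Here $\phi$ is a fixed smooth bump with $0\le\phi\le1=\phi(0)$, whose support is so short that $|\int K(-u)\phi(u)\,du|\le\frac12$. The bias at $t_0$ is at least a constant times $b^\beta>y$. The standard deviation is $O((nb)^{-1/2})=o(y)$, and the claim follows again. □

## 5. Regression models hidden in $q$-wise independent noise

We begin with signs. Let $U$ be the uniform law on a finite cube $\{-1,1\}^{\mathcal I}$. For $S\subset\mathcal I$ and a finite measure $\nu$, write $s_S=\prod_{i\in S}s_i$ and $\hat\nu(S)=\int s_S\,d\nu$. A probability $\mu$ is *$q$-wise uniform* if all its $q$-dimensional marginals are uniform. Equivalently, $\hat\mu(S)=0$ for $1\le|S|\le q$.

The constants in Lemmas 5.1–5.3 depend only on $q$. The first two lemmas are variants of Theorem 1.1 of O'Donnell and Zhao (2018).

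**LEMMA 5.1.** *If $\sum_{1\le|S|\le q}c_S^2\le9^{-q}$, there is a function $H$ with $|H|\le1$, $\int H\,dU=0$ and $\int Hs_S\,dU=c_S$ for $1\le|S|\le q$.*

PROOF. Let $f=\sum_{|S|\le q}f_Ss_S$. Bonami's inequality states that $\|f\|_4\le3^{q/2}\|f\|_2$ [O'Donnell (2014), Chapter 9]. Together with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, it gives $\|f\|_2\le3^q\|f\|_1$. Thus the functional $f\mapsto\sum_{S\neq\emptyset}c_Sf_S$ has norm at most 1 on this subspace of $L^1(U)$. Take for $H$ the function representing a Hahn–Banach extension. □

**LEMMA 5.2.** *For a nonzero finite positive measure $\nu$, let $[\nu]^2$ be the sum of $\hat\nu(S)^2$ over all $S$ of even size at most $q$, including $S=\emptyset$. There is a $q$-wise uniform probability $\mu\ge p\nu$ with $p=(4\cdot3^q[\nu])^{-1}$.*

PROOF. Let $\nu'$ be the sum of $\nu$ and its image under $s\mapsto-s$. Its odd coefficients vanish, and its even coefficients are twice those of $\nu$. Lemma 5.1 applies to $c_S=2p\,\widehat{\nu'}(S)$. Put

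$$\mu=p\nu'+\{1-2p\hat\nu(\emptyset)-H/2\}\,U .$$

The expression in braces is nonnegative, because $2p\hat\nu(\emptyset)\le\frac12$. The total mass is 1, and the coefficients of orders $1,\dots,q$ cancel. □

In particular, if $\nu$ is the law of independent signs with means $\delta_i$, then $[\nu]^2\le(1+\sum\delta_i^2)^{2r}$. We may then take

$$p=c\Big(1+\sum_i\delta_i^2\Big)^{-r}. \tag{5.1}$$

The next lemma treats random, locally dependent means. For odd $r$, a direct use of Lemma 5.2 would not match Lemma 2.1. We first add a measure with the opposite correlations, which cancels the leading coefficients.

**LEMMA 5.3.** *Partition $\mathcal I$ into cells $\Gamma_1,\dots,\Gamma_k$, and let $u_0,\dots,u_k$ be independent. For $i\in\Gamma_j$, let $\delta_i$ be a function of $(u_{j-1},u_j)$ with $E\delta_i=0$ and $|\delta_i|\le\min(1,d_i)$. Suppose that the constants $d_i$ satisfy $\sum_{i\in\Gamma_j}d_i^2\le\eta$ for every $j$. Let $\nu$ be the law of signs that, given $(u_j)$, are independent with means $\delta_i$. Then there is a $q$-wise uniform probability $\mu\ge p\nu$ with*

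$$p=c\,(1+k\eta^2)^{-\ell}(1+\eta)^{2\ell-r}.$$

PROOF. Put $v=k\eta^2$. Join two indices if their cell numbers differ by at most 2, and call the connected components of a set $S$ its *clusters*. Say that a probability $\lambda$ has *type $t$* if:

- $\hat\lambda(\{i\})=0$ for all $i$;
- for $|S|\le q$, $\hat\lambda(S)$ is the product of the coefficients of the clusters of $S$;
- for $|S|\le q$, $|\hat\lambda(S)|\le t^{|S|/2}\prod_{i\in S}d_i$.

Since $\hat\nu(S)=E\prod_{i\in S}\delta_i$, the law $\nu$ has type 1.

The sum of $\prod_{i\in S}d_i^2$ over sets of size $2j\le q$ with $a$ clusters is at most $Ck^a\eta^{2j}$. Indeed, there are at most $Ck^a$ possible ordered lists of cell numbers, and each contributes at most $\eta^{2j}$. A set with a singleton cluster has coefficient zero. Call $S$ *principal* if it consists of $r$ clusters of size two. For $\lambda$ of type $t$ and $j\le r$, we conclude that

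$$\sum_{|S|=2j}\hat\lambda(S)^2\le C(t^2v)^j,\qquad\sum_{\substack{|S|=2r\\ S\text{ not principal}}}\hat\lambda(S)^2\le Ct^{2r}v^{r-1}\eta^2. \tag{5.2}$$

If $r$ is even, then $[\nu]\le C(1+v)^{r/2}$, and Lemma 5.2 completes the proof.

Let $r$ be odd. Put $\tau=3^{-q}/\{5(1+\eta)\}$ and $\Gamma_{k+1}=\emptyset$. For each $j$, apply Lemma 5.1 on the coordinates $\Gamma_j\cup\Gamma_{j+1}$. Take $c_S=-4\tau\hat\nu(S)$ if $S$ is a pair that meets $\Gamma_j$, and $c_S=0$ otherwise. This is allowed, since $\sum c_S^2\le24\tau^2\eta^2\le9^{-q}$. Call the resulting function $H_j$.

Let $z_1,\dots,z_{k+1}$ be independent fair bits, and call $j\le k$ *active* if $(z_j,z_{j+1})=(1,0)$. The sets $\Gamma_j\cup\Gamma_{j+1}$ with $j$ active are disjoint. Hence

$$\lambda=E_z\prod_{j\text{ active}}(1+H_j)\cdot U$$

is a probability.

Given $z$, the coefficient of a set $S$ with $|S|\le q$ vanishes unless these disjoint sets cover $S$ and split it into pairs. In that case it is the product of the corresponding numbers $c_{\{i,i'\}}$, each bounded in modulus by $4\tau d_id_{i'}$. The conditional coefficient thus factorizes over clusters. The factor of a cluster depends only on the bits $z_{j-1},z_j,z_{j+1}$ for the cells $\Gamma_j$ that it meets. Different clusters involve disjoint bits, so $\lambda$ has type $4\tau$.

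Each $j$ is active with probability $\frac14$. Therefore $\hat\lambda(S)=-\tau\hat\nu(S)$ for every pair $S$; both sides vanish if the cell numbers differ by more than 1. As $r$ is odd, the positive measure

$$\nu^*=\nu+\tau^{-r}\lambda$$

has coefficient zero on every principal set. By (5.2) and the bound $\tau^{-2}\le C(1+v)$,

$$[\nu^*]^2\le C\sum_{j=0}^{r-1}\tau^{-2(r-j)}v^j+Cv^{r-1}\eta^2\le C(1+\eta)^2(1+v)^{r-1}.$$

Apply Lemma 5.2 to $\nu^*$, and use $\nu^*\ge\nu$. □

We now pass to normal errors. Fix a smooth function $\chi$ with compact support in $(0,1)$ and $0\le\chi\le1=\chi(\frac12)$. For an interval $J$, let $\chi_J$ be its affine rescaling to $J$.

**THEOREM 5.1.** *Assume* (2.1), *and fix $\vartheta\ge\max(A,2+B)$. There are constants $c_0,C_0>0$ with the following property. Put*

$$x=c_0n^{-1/\vartheta},\qquad N=nx^B,\qquad m=nx^A .$$

*Let $J\subset[0,1]$ be an interval of length $C_0x^B$, and let $\sigma_J^2=1-x\chi_J^2$. Let $p$ be any one of the following:*

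(a) $p=c(1+Nx^2)^{-r}$;

(b) $p=1$, *provided that $\vartheta=A$;*

(c) $p=c(1+Nmx^2)^{-\ell}(1+mx)^{2\ell-r}$, *provided that $B\le A<\vartheta$.*

*Then there is a random function $g_J$, vanishing at the design points outside $J$ and identically zero in case* (a), *such that $g_J$ and $\sigma_J^2$ always satisfy the conditions on $g$ and $\sigma^2$ in Assumption* Q, *and such that the following holds. Let $\nu$ be the law of $(g_J(t_i)+\sigma_J(t_i)Z_i)_{t_i\in J}$, where the $Z_i$ are independent $N(0,1)$ and independent of $g_J$. There are a law $\mu$ of $q$-wise independent $N(0,1)$ variables and a probability $\tilde\nu$ with*

$$\mu\ge p\tilde\nu,\qquad\|\tilde\nu-\nu\|_{\rm TV}\to0\quad\text{uniformly in }J .$$

PROOF. The Hölder constant of $\sigma_J^2$ is $O(C_0^{-\beta})$, which is at most $L$ for large $C_0$. Write $w_i=x\chi_J^2(t_i)$, $\theta_i=g_J(t_i)$ and $\gamma=N(0,1)$. Let $f_{\theta,w}$ be the density of $N(\theta,1-w)$ with respect to $\gamma$. Norms $\|\cdot\|_1$ refer to $L^1(\gamma)$.

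*Step 1: the random mean.* Put $a=\lceil2\vartheta\rceil$. Let $u_0,u_1,\dots$ be independent, with a common finitely supported law that has the first $2a-1$ moments of $\gamma$. Gauss–Hermite quadrature supplies such a law.

Suppose that $\zeta$ is bounded by a constant and has these same moments. Expand the $N(0,1-w)$ density to order $2a-1$ in its location, and use $\gamma=N(0,1-w)*N(0,w)$. The polynomial terms cancel. The derivative of order $2a$ has bounded integral norm for $w\le\frac12$, so

$$\|Ef_{\sqrt w\zeta,w}-1\|_1\le Cw^a\le Cn^{-2},\qquad0\le w\le x. \tag{5.3}$$

In case (b), let $g_J$ interpolate linearly the values $\sqrt{w_i}\,u_i$ at all design points. It is bounded by $C\sqrt x$ and has Lipschitz constant at most $Cn\sqrt x$. Its Hölder constant is therefore at most $Cn^\alpha\sqrt x=C\sqrt{c_0}\le L$ for small $c_0$. By (5.3), $\nu$ is within $C/n$ of a product of standard normal laws. Take that product for both $\mu$ and $\tilde\nu$. This settles (b).

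In case (c), divide $J$ into $k=\lfloor x^{B-A}\rfloor$ cells of equal length $h\in[C_0x^A,2C_0x^A]$. If $t$ has relative position $y\in[0,1]$ in the $j$th cell, put

$$g_J(t)=\sqrt x\,\chi_J(t)\{u_{j-1}\cos(\pi y/2)+u_j\sin(\pi y/2)\}.$$

Set $g_J=0$ outside $J$. This function is continuous, is bounded by $C\sqrt x$ and has Lipschitz constant at most $C\sqrt x/h$. Its Hölder constant is at most $C\sqrt x\,h^{-\alpha}\le CC_0^{-\alpha}\le L$ for large $C_0$. The expression in braces has the first $2a-1$ moments of $\gamma$, so (5.3) applies to each $\theta_i$.

In case (a), $\theta_i=0$. We treat (a) and (c) together from now on.

*Step 2: truncation.* Let $\psi_{\theta,w}(y)=(f_{\theta,w}(y)-1)\mathbf 1\{|y|\le x^{-1/4}\}$. We have

$$\log f_{\theta,w}(y)=-\tfrac12\log(1-w)+\frac{2\theta y-wy^2-\theta^2}{2(1-w)}.$$

For $|\theta|\le C\sqrt x$ and $0\le w\le x$, this formula and the normal tail bound give

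$$\begin{gathered}|\psi_{\theta,w}(y)|\le\min\{\tfrac14,\,C\sqrt x(1+|y|)\},\qquad|\psi_{0,w}(y)|\le Cx(1+y^2),\\ \|1+\psi_{\theta,w}-f_{\theta,w}\|_1\le n^{-2}.\end{gathered} \tag{5.4}$$

Put $\varphi_i=\psi_{0,w_i}$ in case (a), and $\varphi_i=\psi_{\theta_i,w_i}-E_u\psi_{\theta_i,w_i}$ in case (c). By (5.3) and (5.4), for every value of $u$,

$$|\varphi_i|\le\tfrac12,\qquad\Big\|1+\varphi_i-\int\varphi_i\,d\gamma-f_{\theta_i,w_i}\Big\|_1\le Cn^{-2}. \tag{5.5}$$

*Step 3: selection by signs.* Let $X=(X_i^+,X_i^-)_{t_i\in J}$ consist of independent $N(0,1)$ variables, independent of $u$. Put

$$\delta_i=\varphi_i(X_i^+)-\varphi_i(X_i^-)\in[-1,1].$$

Given $(X,u)$, draw independent signs $s_i$ with means $\delta_i$, and output the vector $(X_i^{s_i})$. For a bounded function $F$,

$$E\{F(X_i^{s_i})\mid u\}=\int F\,d\gamma+\tfrac12E\big[\delta_i\{F(X_i^+)-F(X_i^-)\}\mid u\big]=\int F\,d\gamma+\operatorname{Cov}_\gamma(\varphi_i,F).$$

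Given $u$, the outputs are therefore independent with $\gamma$-densities $1+\varphi_i-\int\varphi_i\,d\gamma$. By (5.5), their joint law is within $C/n$ of $\nu$.

*Step 4: completion to $q$-wise independence.* Let $\nu_X$ be the law of the signs given $X$ alone.

In case (a), $\nu_X$ is a product law. Let $G$ be the event $\sum_i\delta_i^2\le C'Nx^2$. The interval $J$ contains $O(N)$ design points, and $N\to\infty$. For large $C'$, (5.4) and Chebyshev's inequality give $P(G)\to1$.

In case (c), $E_u\delta_i=0$, and $\nu_X$ has the form in Lemma 5.3 with $d_i=C\sqrt x(1+|X_i^+|+|X_i^-|)$. Let $G$ be the event that $\sum_{i\in\Gamma_j}d_i^2\le\eta:=C'mx$ for all $j$. Each cell contains $O(m)$ points, and $m$ grows as a positive power of $n$. For large $C'$, the exponential bound for chi-squared variables gives $P(G^c)\le ne^{-m}\to0$. Note that $k\eta^2\le CNmx^2$.

In both cases $G$ depends only on $X$. On $G$, (5.1) or Lemma 5.3 gives a $q$-wise uniform $\mu_X\ge p'\nu_X$, where $p'$ is nonrandom and of the order stated in (a) or (c). To make the choice measurable, take the solution of least Euclidean norm. Off $G$, put $\mu_X=U$.

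Let $\mu$ be the law of $(X_i^{s_i})$ when the signs are drawn from $\mu_X$. Any $q$ of these signs are uniform and independent of $X$. Hence any $q$ outputs are independent and exactly $N(0,1)$.

Finally, let $\tilde\nu$ be the law of the output of Step 3 conditioned on $G$. Then

$$\mu\ge p'P(G)\,\tilde\nu\ge\tfrac12p'\tilde\nu,\qquad\|\tilde\nu-\nu\|_{\rm TV}\le P(G^c)+C/n .$$

All bounds are uniform in $J$. □
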